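\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\opt}{\textsc{Opt}}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\sw}{\textsc{Switch}}
\newcommand{\res}{\textsc{Reserve}}
\newcommand{\lazy}{\textsc{LazyReserve}}
\newcommand{\saf}{\textsc{Switch-and-Freeze}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Switching Framework for Online Admission Control\\
with Simultaneous Acceptance and Rejection Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preemptive online admission control, in which an algorithm can be judged
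by the requests it accepts or by those it rejects. Given one algorithm with
competitive ratio $c_A$ for acceptance and another with ratio $c_R$ for rejection,
Azar, Blum, Bunde, and Mansour (2005) constructed a single algorithm with ratios
$O(c_A)$ and $O(c_Ac_R)$. They left open whether $O(c_A)$ and $O(c_R)$ can be
achieved together.

We settle this question. Our \saf\ framework attains ratios $2c_A$ and $4c_R$ with
two random bits. It works for arbitrary weights and downward-closed constraints, and
it does not need to know either ratio. With other parameters, the loss in either one
of the two ratios can be reduced to a factor $1+\epsilon$.

We also show that both bits are needed. When the acceptance ratio must be $O(c_A)$,
the best rejection ratio that can be guaranteed in general is $\Theta(c_Ac_R)$ for
deterministic algorithms and $\Theta(\sqrt{c_A}\,c_R)$ for algorithms with one fair
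random bit.
\end{abstract}

\section{Introduction}

In online admission control, requests for a limited resource arrive one at a time,
and an algorithm maintains a feasible set of them. It may preempt a request that it
accepted earlier, but a request that has been rejected or preempted is lost. Call
control in networks is the standard example. Interval selection, matching, and
knapsack with revocable decisions have the same form.

The problem has two natural objectives. One is to maximize the accepted
weight~\cite{AAP93}, which is informative when the system is overloaded. The other
is to minimize the rejected weight~\cite{BKK01}, which is informative when almost
everything fits. They have the same optimal solutions, but their competitive ratios
are unrelated. An algorithm that is $2$-competitive for acceptance may turn away
half of an input that could have been served in full. An algorithm that is
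$2$-competitive for rejection may serve nothing when the optimum serves half. Since
the load is not known in advance, one would like both guarantees.

Azar, Blum, Bunde, and Mansour~\cite{ABBM05}, following~\cite{ABM03,BM04}, showed
that this is always possible at a price. From an algorithm $A$ with acceptance ratio
$c_A$ and an algorithm $R$ with rejection ratio $c_R$, they build one with
acceptance ratio $O(c_A)$ and rejection ratio $O(c_Ac_R)$. The extra factor $c_A$ is
often logarithmic or polynomial in the size of the network. They left open whether
it can be removed, and to our knowledge their bound has not been improved.

In this work we show that the factor can be removed with randomization and that it
cannot be removed without it. We also determine exactly how many random bits are
required.

\subsection{Our Results and Techniques}

Our approach has parallels with the work of Antoniadis, Shahheidar, Shahkarami, and
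Soltani~\cite{ASSS25} on interval scheduling with predictions. Their
\textsc{Trust-and-Switch} framework obeys a suggested solution until an online test
fails, and then hands control to a classic algorithm. The harm done by trusting
appears as an \emph{additive} term, and the classic ratio is left intact. Their
\textsc{SmoothMerge} algorithm simulates both solutions and settles disagreements by
independent coins, so that every suggested interval survives with constant
probability.

We treat the decisions of $R$ as the suggestion. Trusting $R$
while it rejects a small fraction of the input loses an additive term against $A$,
which we call the \emph{debt}. In interval scheduling the additive term is at most
twice the maximum length, whereas our debt can be as large as the whole benefit of
$A$. However, a large debt arises only at a moment when $R$ holds a proportionally
large solution. A second, randomized process keeps each request of that solution
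with constant probability, and this pays the debt.

\paragraph{The \saf\ Framework.}
For every $\alpha>1$, the framework guarantees on every input that
\[
\E[\text{accepted by }\alg]\ge \frac1\alpha\cdot(\text{accepted by }A),\qquad
\E[\text{rejected by }\alg]\le \Big(1+\frac{4}{\alpha-1}\Big)\cdot(\text{rejected by }R)
\]
(Theorem~\ref{thm:main}). This trade-off is optimal up to a constant factor as
$\alpha\to1$ (Theorem~\ref{thm:tradeoff}). Two random bits give ratios $2c_A$ and
$4c_R$ (Theorem~\ref{thm:twobits}). The losses remain constant when accepted
requests are committed to routes (Proposition~\ref{prop:routes}).

\paragraph{Deterministic Algorithms.}
We construct a problem on which every deterministic algorithm with a finite
acceptance ratio has rejection ratio at least $1+(c_A-1)(c_R-1)$
(Theorem~\ref{thm:det}). Thus the product in~\cite{ABBM05} is necessary for a
deterministic combination.

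\paragraph{One Random Bit.}
Our framework fills three roles: following $A$, following $R$, and preserving an old
solution. One bit provides only two deterministic algorithms to fill them, and we
show that this costs a factor $\Theta(\sqrt{c_A})$ (Theorems~\ref{thm:onebit}
and~\ref{thm:onebitlb}). Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{cccc}
\toprule
Random bits & Acceptance & Rejection & Lower bound on rejection\\
\midrule
0 & $(1+1/\epsilon)\,c_A$ & $(1+(1+\epsilon)c_A)\,c_R$ & $1+(c_A-1)(c_R-1)$\\[3pt]
1 & $4c_A$ & $(1+3\sqrt{c_A/2})\,c_R$ & $1+\frac14(\sqrt{8c_A+1}-3)(c_R-1)$\\[3pt]
2 & $2c_A$ & $4c_R$ & ---\\
\bottomrule
\end{tabular}
\caption{Competitive ratios of the combined algorithm. The lower bounds hold for
every finite acceptance ratio. Up to constants, the upper bound in the first row is
that of~\cite{ABBM05}.}
\label{tab:results}
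\end{table}

\subsection{Related Work}

\paragraph{Online Admission Control.}
Awerbuch, Azar, and Plotkin~\cite{AAP93} obtained a logarithmic acceptance ratio in
networks with large capacities. Blum, Kalai, and Kleinberg~\cite{BKK01} introduced
the rejection objective. For requests with given paths in a graph with $m$ edges and
maximum capacity $c$, they proved ratios $c+1$ and $O(\sqrt m)$. Alon, Azar, and
Gutner~\cite{AAG05} gave a randomized algorithm with rejection ratio
$O(\log^2(mc))$ for the weighted version of this problem.

\paragraph{Combining Online Algorithms.}
For a single cost objective, methods for competing with the best of several
algorithms go back to Fiat et al.~\cite{FKL91} and to Azar, Broder, and
Manasse~\cite{ABM93}. Awerbuch, Azar, Fiat, and Leighton~\cite{AAFL96} studied a
benefit version. Combinations of this kind are now a standard way to make
predictions safe~\cite{LV21,ASSS25}. Tossing one coin between two deterministic
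algorithms that take turns is also a known device. For example, Fung, Poon, and
Zheng~\cite{FPZ12} use it for preemptive interval scheduling, and we use it in
Section~\ref{sec:twobits}.

\paragraph{Acceptance and Rejection Together.}
The closest works are~\cite{ABM03,BM04,ABBM05}. The abstract model is theirs, and so
is the idea of alternating between $A$ and $R$ according to the fraction of rejected
requests. Our warm-up algorithm is a version of their switching rule with a free
threshold. On its own, this rule needs a threshold that depends on $c_A$, which is
the source of the product. The new algorithmic ingredient here is the frozen
solution, which allows the threshold to be an absolute constant.

\section{Preliminaries}

An instance consists of requests $1,\dots,n$ with positive weights and a family of
\emph{feasible} sets that contains $\emptyset$ and is closed under taking subsets.
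We write $|X|$ for the total weight of $X$, and $W_t$ for the weight of
$\{1,\dots,t\}$. In step $t$, an online algorithm $X$ sees request $t$ and learns
which subsets of $\{1,\dots,t\}$ are feasible. It then chooses a feasible set
\[
X_t\subseteq X_{t-1}\cup\{t\},\qquad X_0=\emptyset .
\]
We say that it \emph{holds} $X_t$, and that it \emph{accepts} request $t$ if
$t\in X_t$. Its benefit is $|X_t|$ and its cost is $\cost_t(X)=W_t-|X_t|$. We denote
by $\opt_t$ a heaviest feasible subset of $\{1,\dots,t\}$. A \emph{problem} is a
class of instances that is closed under taking prefixes.

\paragraph{Performance Metrics.}
An algorithm $X$ for a problem has
\begin{itemize}
\item \emph{acceptance ratio} $a$ if $|\opt_t|\le a\cdot\E|X_t|$,
\item \emph{rejection ratio} $b$ if $\E[\cost_t(X)]\le b\cdot(W_t-|\opt_t|)$,
\end{itemize}
for all instances and all $t$. If both hold, it is \emph{$(a,b)$-competitive}. The
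adversary is oblivious. Our upper bounds need no additive constants, and
Theorems~\ref{thm:det} and~\ref{thm:onebitlb} hold even if additive constants are
allowed.

\paragraph{Combination Setup.}
We are given an algorithm $A$ with acceptance ratio $c_A\ge1$ and an algorithm $R$
with rejection ratio $c_R\ge1$, and we simulate both on the input. If they are
randomized, we fix their coins, prove our inequalities for each outcome, and take
expectations at the end. Only the additional random bits of the combined algorithm
are counted. Let $\rho_t=\cost_t(R)$. This quantity is non-decreasing, and every
algorithm $X$ satisfies
\begin{equation}\label{eq:cost}
\cost_t(X)\le \rho_t+|R_t\setminus X_t| .
\end{equation}

Our algorithms use two moves, both of which preserve feasibility. To \emph{follow}
$L\in\{A,R\}$ in step $t$ is to set $X_t=(X_{t-1}\cup\{t\})\cap L_t$. To
\emph{freeze} is to set $X_t=X_{t-1}$. A request $e\in L_t$ lies in $L_u$ for all
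$e\le u\le t$, which gives the following.

\begin{observation}\label{obs:keep}
Let $e\in L_t$. An algorithm that follows $L$ in step $e$ accepts $e$. An algorithm
that holds $e$ does not lose it by freezing or by following $L$ in a step $u\le t$.
\end{observation}

\section{Warm-up: \sw\ Framework}

We begin with a deterministic rule and isolate the additive term that it loses. We
then show that its rejection ratio is essentially the best possible without
randomization.

\paragraph{Framework \sw.}
Fix a threshold $\theta>0$. Step $t$ is \emph{trusted} if $|R_t|\ge\theta\rho_t$. In
particular, step $0$ is trusted. Borrowing a term from~\cite{ASSS25}, we call a
maximal run of untrusted steps an \emph{independent phase}. The phases depend only
on $R$. The algorithm \sw\ follows $R$ in trusted steps and follows $A$ in all other
steps. We denote its solution by $S_t$.

Let $s(t)$ be the last trusted step up to and including $t$. The \emph{debt} at time
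$t$ is $D_t=\rho_{s(t)}$. By definition,
\begin{equation}\label{eq:debt}
\theta D_t\le |R_{s(t)}|\le|\opt_t| .
\end{equation}
Similarly, let $u$ be the last untrusted step up to and including $t$, and let
$U_t=R_t\cap\{1,\dots,u\}$. If there is no such step, let $U_t=\emptyset$. Since
$U_t\subseteq R_u$ and $|R_u|<\theta\rho_u\le\theta\rho_t$, we have
\begin{equation}\label{eq:U}
|U_t|\le\theta\rho_t .
\end{equation}

\begin{lemma}\label{lem:switch}
For all $t$, we have $|S_t|\ge|A_t|-D_t$ and $\cost_t(S)\le(1+\theta)\rho_t$.
\end{lemma}

\begin{proof}
Let $e\in A_t\setminus S_t$, and let $u\ge e$ be the first step with $e\notin S_u$.
By Observation~\ref{obs:keep}, \sw\ did not follow $A$ in step $u$. Hence $u$ is
trusted and $e\notin R_u$. As $u\le s(t)$, the algorithm $R$ has rejected $e$ by
step $s(t)$. Therefore $|A_t\setminus S_t|\le D_t$.

If $e\in R_t\setminus U_t$, then the steps $e,\dots,t$ are all trusted, so
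$e\in S_t$. Thus $R_t\setminus S_t\subseteq U_t$, and the cost bound follows
from~\eqref{eq:cost} and~\eqref{eq:U}.
\end{proof}

By~\eqref{eq:debt}, the expected benefit of \sw\ is at least
$(1/c_A-1/\theta)|\opt_t|$. This recovers the guarantee of~\cite{ABBM05}.

\begin{proposition}\label{prop:det}
For $\epsilon>0$, \sw\ with $\theta=(1+\epsilon)c_A$ is
$\big((1+1/\epsilon)c_A,\ (1+(1+\epsilon)c_A)c_R\big)$-competitive.
\end{proposition}

\subsection{Tightness}\label{sec:tight}

Fix $c_A,c_R>1$ and put $d=c_R-1$. We describe a problem and a gadget that will be
used again in Section~\ref{sec:onebitlb}.

\paragraph{The Problem $\Pi(c_A,c_R)$.}
All weights are $1$. Each request is labeled \emph{void} or carries one of the
colors amber, blue, and green. No feasible set contains a void request, and every
set of requests of one color is feasible. The algorithm $A$ keeps exactly the amber
requests. The algorithm $R$ keeps exactly the blue requests until the first green
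one arrives, and from then on keeps exactly the green requests. The problem
$\Pi(c_A,c_R)$ consists of all such instances on every prefix of which $A$ meets the
acceptance ratio $c_A$ and $R$ meets the rejection ratio $c_R$. Any general method
of combination must therefore handle it.

Let $v,a,b,g$ count the void, amber, blue, and green requests released so far. The
optimal benefit is at most $a+b+g$, and the optimal cost is at least $v$. The cost
of $R$ is $v+a$ if $g=0$, and $v+a+b$ otherwise. Hence an instance belongs to
$\Pi(c_A,c_R)$ if at all times
\begin{equation}\label{eq:promise}
a+b+g\le c_A\,a
\qquad\text{and}\qquad
dv\ge\begin{cases}a&\text{if }g=0,\\ a+b&\text{if }g>0.\end{cases}
\end{equation}

\paragraph{Tolls.}
Fix an integer $N\ge1$. Let $Z$ be a deterministic algorithm that at some moment
holds a set $H$ of requests of one color, and let $k=\lceil |H|/N\rceil$. A
\emph{toll} on $H$ applies to some later requests, none of which has the color of
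$H$. When such a request $x$ arrives, let $H_x$ be the part of $H$ that $Z$ still
holds. The adversary imposes the constraint
\begin{quote}
a feasible set that contains $x$ omits at least $\min\{k,|H_x|\}$ members of $H_x$.
\end{quote}
This constraint is preserved under taking subsets, does not affect sets of earlier
requests, and is satisfied by every set of one color. In our instances, a set of
colored requests is feasible exactly when it satisfies all toll constraints. We call
$k$ the \emph{price} of the toll. The next lemma says that $Z$ pays the price
repeatedly, while the optimum pays it once.

\begin{lemma}\label{lem:toll}
\emph{(i)} Once $Z$ has accepted $N$ requests to which the toll applies, it holds no
member of $H$.
\emph{(ii)} The optimal cost is at most $v$ plus the sum of the prices of all tolls.
\end{lemma}

\begin{proof}
Each acceptance forces $Z$ to drop $k$ members of $H$, or all that remain. Since
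$Nk\ge|H|$, this proves (i).

The sets $H_x$ of one toll form a decreasing chain. We can therefore order $H$ so
that every $H_x$ is an initial segment. The first $k$ members of $H$ in this order
include $\min\{k,|H_x|\}$ members of each $H_x$, so omitting them satisfies all
constraints of the toll. Doing this for every toll and omitting the void requests
leaves a feasible set.
\end{proof}

\begin{theorem}\label{thm:det}
Every deterministic algorithm for $\Pi(c_A,c_R)$ with a finite acceptance ratio has
rejection ratio at least $1+(c_A-1)(c_R-1)$.
\end{theorem}

\begin{proof}
Fix $N$ and let $M$ be a large integer. Release $\lceil M/d\rceil$ void requests and
then $M$ amber requests. Place a toll on the set that the algorithm holds, and
release $\lfloor(c_A-1)M\rfloor$ blue requests to which it applies.
Condition~\eqref{eq:promise} holds throughout.

Suppose that the algorithm accepts $N$ blue requests. By Lemma~\ref{lem:toll}(i), it
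holds at most $N$ requests right after the $N$th acceptance, while the optimal
benefit is at least $M$. For large $M$, this contradicts its acceptance ratio.

Its cost is therefore at least $M/d+(c_A-1)M-N-1$. By Lemma~\ref{lem:toll}(ii), the
optimal cost is at most $M/d+M/N+2$. Letting $M\to\infty$ shows that the rejection
ratio is at least
\[
\frac{1/d+c_A-1}{1/d+1/N},
\]
which tends to $1+(c_A-1)d$ as $N\to\infty$.
\end{proof}

Together with Proposition~\ref{prop:det}, this shows that $c_Ac_R$ is the correct
leading term when both ratios are large.

\paragraph{An Example without a Promise.}
The problem $\Pi(c_A,c_R)$ restricts its inputs. A weaker separation holds for a
weighted problem in which any subset of the requests may arrive in any order. There
is one heavy request of weight $1$, and it conflicts with each of $N$ mutually
compatible light requests of weight $c/N$, where $c>1$. Always preferring the heavy
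request gives acceptance ratio $c$. Preferring it only while the light weight seen
so far is at most $1$ gives rejection ratio $2$. Now release the heavy request and
then all light ones. A deterministic algorithm with acceptance ratio below $N/c$
must accept the heavy request and can never drop it, so its rejection ratio is at
least $c$.

\section{\saf\ Framework}

The lower bound exploits the moment at which the algorithm has given up one solution
and has not yet built the next. We now add a process that is guaranteed to hold
enough at such moments. Running $R$ itself does not suffice, because $R$ may preempt
everything right after a trusted step.

\paragraph{Framework \saf.}
The framework has parameters $\theta>0$ and $p,q\in(0,1)$. With probability $p$ it
runs \sw\ on the whole input. Otherwise it runs the following algorithm, which we
call \res, with the same threshold $\theta$.
\begin{itemize}
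\item In a trusted step, follow $R$.
\item At the start of each independent phase, toss a fresh coin. With probability
$q$, freeze in every step of the phase. Otherwise, follow $R$ in every step of the
phase.
\end{itemize}

We denote the solution of \res\ by $F_t$. As in the analysis of
\textsc{SmoothMerge}~\cite{ASSS25}, we bound the survival probability of each
request separately.

\begin{lemma}\label{lem:reserve}
For all $t$, we have $\E|F_t|\ge q(1-q)\,|R_{s(t)}|$ and
$\E[\cost_t(F)]\le(1+q\theta)\rho_t$.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:keep}, a request $e\in R_t$ is missing from $F_t$ if and
only if \res\ froze in step $e$. This has probability $0$ if step $e$ is trusted.
Otherwise it has probability $q$, and $e\in U_t$. Hence
$\E|R_t\setminus F_t|\le q|U_t|$, and the cost bound follows from~\eqref{eq:cost}
and~\eqref{eq:U}.

The same argument at time $s=s(t)$ gives $\E|F_s|\ge(1-q)|R_s|$. If $t=s$, we are
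done. Otherwise $t$ lies in the independent phase that starts in step $s+1$. The
coin of this phase is independent of $F_s$, and with probability $q$ it makes
$F_t=F_s$. Thus $\E|F_t|\ge q\,\E|F_s|\ge q(1-q)|R_s|$.
\end{proof}

By~\eqref{eq:debt}, the expected benefit of \res\ is at least $q(1-q)\theta D_t$.
Combining this with Lemma~\ref{lem:switch}, the framework \alg\ satisfies
\begin{align}
\E|\alg_t|&\ge p\,|A_t|+\big((1-p)\,q(1-q)\,\theta-p\big)D_t,\label{eq:benefit}\\
\E[\cost_t(\alg)]&\le\big(1+\theta\,(p+(1-p)q)\big)\rho_t.\label{eq:loss}
\end{align}
It remains to choose the parameters so that the debt cancels.

\begin{theorem}\label{thm:main}
For every $\alpha>1$, there are parameters depending only on $\alpha$ for which
\saf\ satisfies, on every instance and for all $t$,
\[
\E|\alg_t|\ge\frac{|A_t|}{\alpha}
\quad\text{and}\quad
\E[\cost_t(\alg)]\le\beta\cdot\cost_t(R),
\quad\text{where}\quad
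\beta=1+\frac{(1+\sqrt\alpha)^2}{\alpha(\alpha-1)}\le1+\frac4{\alpha-1}.
\]
In particular, it is $(\alpha c_A,\beta c_R)$-competitive.
\end{theorem}

\begin{proof}
Choose
\[
p=\frac1\alpha,\qquad q=\frac1{1+\sqrt\alpha},\qquad
\theta=\frac1{(\alpha-1)\,q(1-q)} .
\]
Since $1-p=(\alpha-1)/\alpha$, the coefficient of $D_t$ in~\eqref{eq:benefit} is
zero. Moreover, $1+(\alpha-1)q=\sqrt\alpha$ and
$q(1-q)=\sqrt\alpha/(1+\sqrt\alpha)^2$. Therefore
\[
\theta\,(p+(1-p)q)=\frac{1+(\alpha-1)q}{\alpha(\alpha-1)\,q(1-q)}
=\frac{(1+\sqrt\alpha)^2}{\alpha(\alpha-1)},
\]
and~\eqref{eq:loss} gives the cost bound. Finally, $(1+\sqrt\alpha)^2\le4\alpha$.
\end{proof}

We note two consequences. First, let $R$ be the algorithm of~\cite{AAG05} for
weighted requests with given paths. Then any algorithm with acceptance ratio $c_A$
for that problem can be made
$\big((1+\epsilon)c_A,\,O(\epsilon^{-1}\log^2(mc))\big)$-competitive, for
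$0<\epsilon\le1$. Second, the two inequalities do not require $R$ to be competitive,
so $R$ may simply obey a prediction. Taking $\alpha=1+4/\epsilon$, we reject in
expectation at most $1+\epsilon$ times as much as the prediction does, and we retain
the acceptance ratio $(1+4/\epsilon)c_A$ however poor the prediction is.

\subsection{Two Random Bits}\label{sec:twobits}

The algorithm \res\ tosses one coin per phase. For $q=1/2$, a single coin at the
start is enough.

\begin{theorem}\label{thm:twobits}
There is a $(2c_A,4c_R)$-competitive algorithm that uses two fair random bits and
knows neither $c_A$ nor $c_R$.
\end{theorem}

\begin{proof}
We simulate two deterministic algorithms $X$ and $Y$. Both follow $R$ in trusted
steps. In an independent phase, the one with the larger benefit just before the
phase freezes throughout (with ties going to $X$), and the other follows $R$.

In every step at least one of them follows $R$. By Observation~\ref{obs:keep}, every
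request of $R_t$ is held by at least one of them, and every request of
$R_t\setminus U_t$ is held by both. It follows that
\[
|R_t\setminus X_t|+|R_t\setminus Y_t|\le|U_t|\le\theta\rho_t .
\]
It also follows that the larger of the two benefits at time $s(t)$ is at least
$|R_{s(t)}|/2$, and this benefit is kept until time $t$. Hence a uniformly random
choice between $X$ and $Y$ satisfies both bounds of Lemma~\ref{lem:reserve} with
$q=1/2$.

Now set $\theta=4$, and run \sw, $X$, and $Y$ with probabilities $1/2$, $1/4$, and
$1/4$. Inequalities~\eqref{eq:benefit} and~\eqref{eq:loss} hold with $p=q=1/2$. They
give $\E|\alg_t|\ge|A_t|/2$ and $\E[\cost_t(\alg)]\le4\rho_t$.
\end{proof}

\paragraph{Committed Routes.}
In some problems, an accepted request must be given a route or a machine that cannot
be changed later. A solution is then a set of (request, route) pairs with at most
one pair per request, and feasibility is closed under removing pairs. To follow $L$
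in step $t$ now means to keep those held pairs that lie in $L_t$, and to add the
pair that $L_t$ contains for request $t$, if there is one.

\begin{proposition}\label{prop:routes}
With committed routes, the algorithm of Theorem~\ref{thm:twobits} is
$(10c_A,4c_R)$-competitive.
\end{proposition}

\begin{proof}
Observation~\ref{obs:keep} and inequalities~\eqref{eq:cost} and~\eqref{eq:U} hold
for pairs. So the analysis of $X$ and $Y$ and the cost bound for \sw\ are unchanged.
Let $s=s(t)$. The algorithm \sw\ holds every pair of $A_t$ whose request arrived
after step $s$, and $W_s=|R_s|+\rho_s\le\frac54|R_s|$. Hence
$|S_t|\ge|A_t|-\frac54|R_s|$, and
\[
\E|\alg_t|\ge\tfrac12|S_t|+\tfrac18|R_s|\ge\tfrac1{10}|S_t|+\tfrac18|R_s|
\ge\tfrac1{10}|A_t|.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

Call a randomized online algorithm an \emph{$(\alpha,\beta)$-combiner} if it
guarantees $\E|\alg_t|\ge|A_t|/\alpha$ and $\E[\cost_t(\alg)]\le\beta\cost_t(R)$ for
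all instances, all $t$, and all deterministic $A$ and $R$. We show that the value of
$\beta-1$ in Theorem~\ref{thm:main} is optimal up to a constant factor for bounded
$\alpha$, and up to a factor $O(\log\alpha)$ for large $\alpha$.

\begin{theorem}\label{thm:tradeoff}
Every $(\alpha,\beta)$-combiner with $\alpha>1$ satisfies
\[
\beta-1\ge\max\Big\{\frac1{2\alpha(\alpha-1)},\
\frac1{8\alpha\lceil\log_2(2\alpha)\rceil}\Big\}.
\]
\end{theorem}

\begin{proof}
We use requests of weight $1$ with colors $0,1,2,\dots$, where a set is feasible if
and only if all its requests have the same color. The algorithm $A$ keeps the
requests of color $0$. The algorithm $R$ keeps those of the largest positive color
seen so far.

Suppose that $m$ requests with colors below $i$ are followed by requests of color
$i\ge1$. Let $\pi_j$ be the probability that \alg\ holds a request with a color
below $i$ after the $j$th request of color $i$. The sequence $\pi_j$ is
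non-increasing, and the $j$th request is rejected with probability at least $\pi_j$.
The cost of $R$ stays equal to $m$. So for every $J\ge1$ we have
$(1-\pi_J)m+\sum_{j\le J}\pi_j\le\beta m$. This forces $\pi_J\to0$, and hence
\begin{equation}\label{eq:wait}
\sum_{j\ge1}\pi_j\le(\beta-1)m .
\end{equation}
Since \alg\ is online, $\pi_j$ does not depend on what arrives after the $j$th
request.

\paragraph{First Bound.}
Let $\gamma=1/\alpha$. Release $m$ requests of color $0$, then $j\ge1$ requests of
color $1$, and then further requests of color $0$. After $h$ of these further
requests, let $G_h$ be the expected number of color-$0$ requests held, and let $z_h$
be the probability that no request of color $1$ is held. For $h\ge1$,
\[
G_h\le G_{h-1}+z_h
\qquad\text{and}\qquad
G_h+(1-z_h)j\ge\gamma(m+h).
\]
Put $\Phi_h=G_h+(1-\gamma)j-\gamma(m+h)$. The second inequality gives
$\Phi_h\ge(z_h-\gamma)j\ge-j$. The first then gives
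$\Phi_h-\Phi_{h-1}\le z_h-\gamma\le\Phi_h/j$. Thus
$\Phi_0\ge(1-1/j)^h\,\Phi_h\ge-(1-1/j)^h j$ for all $h\ge1$, and so $\Phi_0\ge0$.
Since $G_0\le\pi_jm$, we obtain
\[
\pi_j\ge\gamma-(1-\gamma)\,j/m .
\]
Sum over $j\le\gamma m/(1-\gamma)$, apply~\eqref{eq:wait}, and let $m\to\infty$.
This gives $\beta-1\ge\frac{\gamma^2}{2(1-\gamma)}=\frac1{2\alpha(\alpha-1)}$.

\paragraph{Second Bound.}
Let $k=\lceil\log_2(2\alpha)\rceil$. For $i=0,\dots,k$, release a block of $2^{k-i}$
requests of color $i$. For $i\ge1$, let $\sigma_i$ be the probability that \alg\
holds a request with a color below $i$ at the end of block $i$. Fewer than $2^{k+1}$
requests precede this block, so~\eqref{eq:wait} and the monotonicity of $\pi_j$ give
$2^{k-i}\sigma_i\le(\beta-1)2^{k+1}$. Color $i-1$ therefore contributes at most
$2^{k-i+1}\sigma_i\le(\beta-1)2^{k+2}$ to the final expected benefit. Color $k$
contributes at most $1$. Hence
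\[
2^k/\alpha\le1+k(\beta-1)2^{k+2},
\]
and $2^k\ge2\alpha$ yields $\beta-1\ge1/(8\alpha k)$.
\end{proof}

\section{One-Bit Setting}

It remains to consider algorithms that choose uniformly between two deterministic
algorithms. We show that their power lies strictly between the two cases above.

\subsection{A One-Bit Algorithm}

One of the two algorithms is \sw, now with threshold $\theta=\sqrt{8c_A}>2$. The
other must cover the debt alone. It can do so because it is released from this duty
once the debt is small compared with the optimum.

\paragraph{\lazy.}
Call step $t$ \emph{safe} if $\max_{u\le t}|R_u|\ge2c_AD_t$. We denote the solution
of \lazy\ by $K_t$. In step $t$ it computes $K'_t=(K_{t-1}\cup\{t\})\cap R_t$. It
freezes if step $t$ is not safe and $|K'_t|<D_t$. Otherwise it follows $R$, that is,
it sets $K_t=K'_t$.

\begin{lemma}\label{lem:lazy}
For all $t$: \emph{(i)} $|R_t\setminus K_t|\le\frac\theta2\rho_t$, and
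\emph{(ii)} if step $t$ is not safe, then $|K_t|\ge D_t$.
\end{lemma}

\begin{proof}
We use induction on $t$. Both claims hold for $t=0$. For $t\ge1$, we have
$R_t\setminus K'_t\subseteq R_{t-1}\setminus K_{t-1}$, and so
\begin{equation}\label{eq:tentative}
|R_t\setminus K'_t|\le\tfrac\theta2\rho_{t-1}\le\tfrac\theta2\rho_t .
\end{equation}
We distinguish two cases.
\begin{itemize}
\item \textbf{Case 1: \lazy\ follows $R$.}
Claim (i) is~\eqref{eq:tentative}, and claim (ii) holds by the freezing rule.

\item \textbf{Case 2: \lazy\ freezes.}
Then step $t$ is not safe and $|K'_t|<D_t$. If step $t$ were trusted,
\eqref{eq:tentative} would give $|K'_t|\ge\frac\theta2\rho_t\ge\rho_t=D_t$. So it is
untrusted, and $D_{t-1}=D_t$. Consequently step $t-1$ is not safe either, and
$|K_t|=|K_{t-1}|\ge D_t$. This proves (ii).

Let $s=s(t)<t$. Since $s$ is trusted, claim (i) at time $s$ gives
$|K_s\cap R_s|\ge\frac\theta2\rho_s=\frac\theta2D_t$. By Observation~\ref{obs:keep},
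the members of $K_s\cap R_s$ that remain in $R_t$ all lie in $K'_t$, so they weigh
less than $D_t$. The algorithm $R$ has preempted the others after step $s$.
Therefore
\[
\rho_t>\rho_s+\tfrac\theta2D_t-D_t=\tfrac\theta2D_t .
\]
As step $t$ is not safe, we conclude that
$|R_t\setminus K_t|\le|R_t|<2c_AD_t<\frac{4c_A}{\theta}\rho_t=\frac\theta2\rho_t$.
This proves (i).\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:onebit}
Choosing uniformly between \sw\ and \lazy, with $\theta=\sqrt{8c_A}$, is
$\big(4c_A,\ (1+3\sqrt{c_A/2})\,c_R\big)$-competitive.
\end{theorem}

\begin{proof}
If step $t$ is safe, then $D_t\le|\opt_t|/(2c_A)$. If it is not, then
$|K_t|\ge D_t$. In both cases, Lemma~\ref{lem:switch} gives
\[
|S_t|+|K_t|\ge|A_t|-\frac{|\opt_t|}{2c_A},
\]
so the expected benefit is at least $|\opt_t|/(4c_A)$. By Lemma~\ref{lem:switch},
Lemma~\ref{lem:lazy}(i), and~\eqref{eq:cost}, the average of the two costs is at
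most $(1+\frac34\theta)\rho_t=(1+3\sqrt{c_A/2})\rho_t$.
\end{proof}

\subsection{Lower Bound}\label{sec:onebitlb}

We return to the problem and the tolls of Section~\ref{sec:tight}. The adversary
first makes both deterministic algorithms abandon the solution of $A$. It then pins
one of them to a solution that $R$ has discarded, and prevents the other from
accumulating anything.

\begin{theorem}\label{thm:onebitlb}
Let \alg\ choose uniformly between two deterministic algorithms for $\Pi(c_A,c_R)$.
If its acceptance ratio is finite, then its rejection ratio is at least
\[
1+\frac{\sqrt{8c_A+1}-3}{4}\,(c_R-1).
\]
\end{theorem}

\begin{proof}
Fix $\lambda>0$ with $(1+\lambda)(1+2\lambda)<c_A$. The supremum of these values is
$(\sqrt{8c_A+1}-3)/4$, so it suffices to prove the bound $1+\lambda d$. Fix $N$ and
let $M$ be a large integer. Terms written as $O(1)$ depend only on $N$, $\lambda$,
and $d$. We construct an instance and a number $T\ge M$ such that
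\begin{equation}\label{eq:goal}
\E[\cost(\alg)]\ge\Big(\frac1d+\lambda\Big)T-O(1)
\qquad\text{and}\qquad
\text{optimal cost}\le\Big(\frac1d+\frac4N\Big)T+O(1).
\end{equation}
Letting $M\to\infty$ and then $N\to\infty$ completes the proof. The adversary
simulates both deterministic algorithms, so the instance does not depend on the
random bit.

\paragraph{First Stage.}
Release $\lceil M/d\rceil$ void requests and then $M$ amber requests. For each of
the two algorithms, place a toll on the set that it holds. Release blue requests to
which both tolls apply, until each algorithm has accepted at least $N$ of them or
$b=\lfloor2\lambda M\rfloor$. Condition~\eqref{eq:promise} holds because
$1+2\lambda<c_A$.

If one of the algorithms has accepted fewer than $N$ blue requests, the instance
ends. That algorithm has cost at least $v+b-N$, and the other has cost at least $v$.
The two tolls have total price at most $2\lceil M/N\rceil$. By
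Lemma~\ref{lem:toll}(ii), we obtain~\eqref{eq:goal} with $T=M$.

Otherwise, let $Y$ be an algorithm that accepted its $N$th blue request in the last
step, and let $X$ be the other. By Lemma~\ref{lem:toll}(i), both now hold only blue
requests, and $Y$ holds at most $N$ of them.

\paragraph{Second Stage.}
No more blue requests are released. We write $T=a+b$, which grows as amber requests
arrive. Place a toll on the set that $X$ now holds, applying to all later colored
requests. These requests come in rounds that are alternately green and amber,
starting with green.
\begin{itemize}
\item At the start of a round, place a toll on the set that $Y$ holds, applying to
the colored requests of this round.
\item Before each colored request, release void requests until
$v=\lceil(T+1)/d\rceil$.
\item The round ends when $Y$ has accepted $N$ of its requests.
\item The instance ends as soon as $g\ge\lambda T$, even in the middle of a round.
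\end{itemize}
By Lemma~\ref{lem:toll}(i) and induction, $Y$ starts each round with at most $N$
requests, all of the color of the previous round (blue for the first round). Hence
the toll of each round is well defined and has price at most $1$, and $Y$ never
holds more than $2N$ requests in this stage.

We check~\eqref{eq:promise}. The void requests ensure that $dv\ge a+b$ whenever
$g>0$. At all times $g\le\lambda T+1$ and $b\le2\lambda M\le2\lambda a$. Since
$a\ge M$, for large $M$ we get
\[
a+b+g\le(1+\lambda)(1+2\lambda)\,a+1\le c_A\,a .
\]

\paragraph{Termination.}
The algorithm $X$ accepts fewer than $N$ requests in the second stage. Otherwise,
right after its $N$th acceptance it would hold at most $N$ requests, by
Lemma~\ref{lem:toll}(i). At that moment $Y$ holds at most $2N$ requests and the
optimal benefit is at least $M$. For large $M$, this contradicts the acceptance
ratio of \alg.

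Thus neither algorithm holds more than $b+2N$ requests at any time in this stage.
Suppose that the stage never ends. Then $a+g\to\infty$ while $g<\lambda(a+b)$, so
$a\to\infty$. The optimal benefit is at least $a$, which again contradicts the
acceptance ratio. Hence the instance is finite.

\paragraph{Costs.}
At the end, each algorithm holds at most $2N$ green requests. Its cost is therefore
at least $v+g-2N\ge T/d+\lambda T-2N$.

Every completed amber round contains at least $N$ amber requests, so there are at
most $2a/N+2$ rounds. The total price of all tolls is at most
\[
2\Big\lceil\frac MN\Big\rceil+\Big\lceil\frac bN\Big\rceil+\frac{2a}N+2
\le\frac{4T}N+5 .
\]
Since $v\le T/d+O(1)$, Lemma~\ref{lem:toll}(ii) gives~\eqref{eq:goal}.
\end{proof}

\section{Conclusion}

We showed that guarantees for acceptance and for rejection can be combined with a
constant loss in each, which answers the question left open by Azar, Blum, Bunde,
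and Mansour. For $c_A,c_R\ge2$ and acceptance ratio $O(c_A)$, the factor lost in the
rejection ratio is $\Theta(c_A)$ with no random bit, $\Theta(\sqrt{c_A})$ with one,
and at most $4$ with two. The upper bounds express the harm of trusting one
algorithm as an additive debt, and cover that debt with a frozen copy of the
solution that caused it.

Two finer questions remain. For large $\alpha$, we have located the best value of
$\beta-1$ only between $\Omega(1/(\alpha\log\alpha))$ and $O(1/\alpha)$. Also, our
tight lower bounds use a problem with restricted inputs, and it would be useful to
know which specific admission problems allow a deterministic combination with
constant loss.

\end{document}
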